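# Vehicle-sequence checking with few shared arcs or few demands

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of ordering the arcs of the vehicle in the single-vehicle preemptive pickup and delivery problem, once these arcs and the demand paths are given. Kerivin, Lacroix and Mahjoub showed that it is NP-complete in general and polynomial when no arc is shared by two demands. We prove that it remains polynomial with one shared arc and becomes NP-complete with two. The hardness holds for a vehicle of capacity two, a planar digraph of maximum indegree two, and demand paths of two arcs each. We then determine the complexity under every pair of bounds on the numbers of demands and of shared arcs. Finally, for any fixed bound of at least two on the number of shared arcs, a linear number of extra bits suffices to certify that an order exists. Under the Exponential Time Hypothesis, a linear number is also necessary.

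**Keywords** pickup and delivery · reloads · minimal representations · Eulerian closed walks · precedence constraints · complexity

## 1 Introduction

In the *Single-vehicle Preemptive Pickup and Delivery Problem (SPPDP)*, a vehicle leaves a depot, carries each demand along a path, and returns without using any arc twice. A demand may be dropped at any vertex and collected later. Kerivin et al. (2012a) asked which parts of a solution must be recorded if its feasibility is to be checked in polynomial time. Whether the order of the arcs must be recorded depends on the following problem.

Let $D=(V,A)$ be a simple Eulerian digraph, formed by the arcs of the vehicle. Let $v_0\in V$ be the depot and let $K$ be a family of paths of $D$, one for each demand. A *vehicle sequence* is an Eulerian closed walk from $v_0$ that traverses the arcs of each path of $K$ in their order on that path, not necessarily consecutively. The *Vehicle-Sequence Checking Problem (VSCP)* asks whether a vehicle sequence exists.

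Call an arc *shared* if it lies on at least two paths of $K$. Theorems 2 and 3 of Kerivin et al. (2012a) state that the VSCP is NP-complete, and that it is polynomial when no arc is shared. Accordingly, their formulation for a vehicle carrying one demand at a time has no ordering variables, while their general formulation has one for each ordered pair of arcs.

One shared arc can already create a conflict. Take the arcs
$$(v_0,v_1),\ (v_1,v_2),\ (v_1,v_3),\ (v_2,v_3),\ (v_3,v_4),\ (v_4,v_1),\ (v_3,v_0)$$
and the demand paths $v_1v_3v_4$ and $v_2v_3v_4$. Either path alone admits a vehicle sequence. Together they do not, since the vehicle would have to return to the depot after its first visit to $v_3$. One might still expect a bounded number of shared arcs to be manageable by enumeration.

We show that, unless P = NP, the polynomial case extends to exactly one shared arc. Table 1 gives the full classification. Its main entry is the NP-completeness with two shared arcs.

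| | at most one shared arc | at most $\sigma$ shared arcs, $\sigma\ge2$ fixed | any number of shared arcs |
|---|---|---|---|
| at most $\kappa$ demands, $\kappa\ge 2$ fixed | polynomial | polynomial | NP-complete |
| any number of demands | polynomial | **NP-complete** | NP-complete (known) |

**Table 1** Complexity of the VSCP

Section 2 reviews related work. Section 3 proves the hardness with two shared arcs, and Section 4 solves a class of instances that includes those with one. Section 5 treats a bounded number of demands. Section 6 measures the information needed to certify an order, and Section 7 lists open questions.

We end this section with notation. A *trail* is a walk without repeated arcs, and a *path* is a walk without repeated vertices. If an arc $b$ immediately follows an arc $a$ on a path of $K$, then $a$ is a *predecessor* of $b$ and $b$ is a *successor* of $a$. A *fork* is an arc with at least two successors, and a *join* is an arc with at least two predecessors. Forks and joins are shared arcs.

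We write $a\preceq b$ if $b$ is obtained from $a$ by taking a successor zero or more times. We assume that the successor relation is acyclic, as there is no vehicle sequence otherwise. A trail is *consistent* if, whenever it contains an arc and one of its predecessors, the predecessor comes first. It *respects* $K$ if it is consistent and contains all predecessors of its arcs.

The *excess* of an arc set $B$ at a vertex is its outdegree minus its indegree there. We call $B$ an *$st$-set* if its excess vector is $\chi^{s}-\chi^{t}$, where $\chi$ denotes a characteristic vector. We call it *balanced* if its excess is zero everywhere.

## 2 Literature overview

The two complexity results quoted above are due to Kerivin et al. (2010), who call the VSCP the Eulerian closed walk with precedence path constraints problem. The journal version (Kerivin et al. 2012b) extends the polynomial case to families of paths that exclude a forbidden structure. We regard the cases without forks or without joins as belonging to that work and claim no novelty for them. Proposition 2 below is a variant adapted to our needs. The polynomial class of Section 4 allows forks and joins together, while the hard instances of Section 3 have exactly one of each.

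Visiting prescribed arcs in a prescribed order is closely related to the *Eulerian arc-disjoint paths problem*. Its input is a digraph with pairs $(s_i,t_i)$, $i=1,\dots,k$, such that adding the arcs $(t_i,s_i)$ gives a balanced digraph. The question is whether there are arc-disjoint $s_it_i$-paths.

This problem is NP-complete (Vygen 1995; Marx 2004), and Amiri et al. (2017) deduce the hardness of ordered waypoint routing in Eulerian digraphs. Our reduction for two demands uses it in the same way. Ibaraki and Poljak (1991) solve the case $k=3$, and Cavallaro et al. (2024) solve every fixed $k$. Thus a bounded number of order constraints on an Eulerian closed walk is tractable, and so is any family of arc-disjoint precedence paths. Section 3 shows that the combination is NP-complete.

Afanasev et al. (2021) find a threshold of a similar kind for the hierarchical Chinese postman problem, where adding one incomparable edge class to a chain causes NP-hardness. There, edges may be repeated and the length of the walk is minimized.

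Our main reduction borrows the stack of switches, entered from opposite ends by two paths, of Fortune et al. (1980). It also uses the forbidden pairs of Gabow et al. (1976). The two paths that we extract from a vehicle sequence need not be disjoint, so we need a switch that works under a weaker condition. The insertion of closed trails, used throughout, goes back to Hierholzer (1873).

## 3 The VSCP with two shared arcs

### 3.1 Compatible paths

A *coloured network* is a loopless digraph $G$ with four distinct terminals $s,t,s',t'$ and the following properties.

- Each terminal is incident with exactly one arc. This arc leaves the terminal for $s,s'$ and enters it for $t,t'$.
- Every other vertex has an entering arc and a leaving arc.
- Every vertex is reachable from $s$ or $s'$.
- Some arcs are red and some are blue. At most one red arc enters each vertex, and at most one blue arc leaves it.

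An $st$-path $L$ and an $s't'$-path $M$ are *compatible* if

(R) every red arc of $L$ whose head lies on $M$ is an arc of $M$, and

(B) every blue arc of $M$ whose tail lies on $L$ is an arc of $L$.

Compatible paths may have many vertices and arcs in common. The next proposition is proved in the appendix.

**Proposition 1** *From a 3-SAT formula with $N$ occurrences of literals, one can construct in polynomial time a coloured network with $O(N)$ arcs such that*

*(i) if the formula is satisfiable, there are an $st$-path and an $s't'$-path that are vertex-disjoint;*

*(ii) if there is a compatible pair of paths, the formula is satisfiable.*

### 3.2 The reduction

**Theorem 1** *The VSCP is NP-complete even if $D$ is planar with maximum indegree two, every demand path has two arcs, and exactly two arcs are shared, each by two paths.*

*Proof* The problem is clearly in NP. Let $G$ be the network of Proposition 1. We first build an Eulerian digraph $D_0$, possibly with parallel arcs, together with some precedence pairs. The pairs are turned into demand paths at the end.

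*Construction.* The vertices of $D_0$ are the arcs of $G$ and five new vertices $v_0,e^-,e^+,f^-,f^+$. Each vertex $u$ of $G$ contributes a *track* $T_u$, made of new arcs.

If $u$ is not a terminal, list the arcs of $G$ entering $u$, starting with the red one if there is one. Continue with the arcs leaving $u$, starting with the blue one if there is one. The track $T_u$ is a circuit through this list, in this order, as in a directed medial graph.

If $u$ is a terminal, let $\gamma_u$ be its arc. The four terminal tracks have two arcs each, with vertex sequences
$$T_s=(v_0,\gamma_s,f^-),\quad T_t=(e^+,\gamma_t,e^-),\quad T_{s'}=(e^+,\gamma_{s'},v_0),\quad T_{t'}=(f^+,\gamma_{t'},f^-).$$
Finally, add the arcs
$$e=(e^-,e^+),\qquad \ell=(f^-,e^+),\qquad f=(f^-,f^+).$$
The digraph $D_0$ is connected and balanced, with maximum indegree two. We impose the following pairs.

(a) For every arc $\gamma=(u,w)$ of $G$, the arc of $T_u$ entering $\gamma$ precedes the arc of $T_u$ leaving $\gamma$.

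(b) The arc $e$ precedes both arcs leaving $e^+$.

(c) Both arcs entering $f^-$ precede $f$.

A *solution* is an Eulerian closed walk of $D_0$ from $v_0$ that satisfies these pairs.

*Disjoint paths give a solution.* Let $L$ and $M$ be as in Proposition 1(i). Let $u_0,\dots,u_k$ be the vertices of $L$ and $\gamma_1,\dots,\gamma_k$ its arcs. The tracks of these vertices split into two trails.

- The forward trail $L^+$ takes the first arc of $T_{u_0}$, the part of $T_{u_i}$ from $\gamma_i$ to $\gamma_{i+1}$ for $i=1,\dots,k-1$, and the last arc of $T_{u_k}$.
- The return trail $L^-$ takes the first arc of $T_{u_k}$, the part of $T_{u_i}$ from $\gamma_{i+1}$ to $\gamma_i$ for $i=k-1,\dots,1$, and the last arc of $T_{u_0}$.

Define $M^+$ and $M^-$ in the same way. Since $L$ and $M$ are vertex-disjoint,
$$C=(L^+,\ e,\ L^-,\ \ell,\ M^+,\ f,\ M^-)$$
is a closed trail from $v_0$. It satisfies (b) and (c). A pair (a) at an arc of $L$ or $M$ has its first arc on a forward trail and its second arc on the corresponding return trail. Every other pair (a) on the tracks of $C$ is traversed consecutively.

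While some track is missing, reachability gives an arc $\gamma=(u,w)$ such that $T_u$ is included and $T_w$ is not. Insert the circuit $T_w$ at a visit to $\gamma$. Since $\gamma$ enters $w$, the track $T_w$ has no pair at $\gamma$, so all its pairs are satisfied. The relative order of the other arcs is unchanged. We end with a solution.

*A solution gives compatible paths.* In a solution, the arc just after $\ell$ leaves $e^+$, and the arc just before $\ell$ enters $f^-$. By (b) and (c),
$$e\ \text{ precedes }\ \ell,\qquad \ell\ \text{ precedes }\ f. \tag{1}$$
Let $X$ be the trail before $e$ and let $Y$ be the trail after $f$. They are arc-disjoint and contain none of $e,\ell,f$. The only arcs entering $e^+$ are $e,\ell$, and the only arcs leaving $f^-$ are $\ell,f$. Hence neither $X$ nor $Y$ visits $e^+$ or $f^-$.

For an arc $\gamma=(u,w)$ of $G$, let $a,b$ be the arcs of $T_u$ entering and leaving $\gamma$, and let $a',b'$ be those of $T_w$. Both $X$ and $Y$ have excess zero at $\gamma$, so we may set
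$$\begin{aligned}\varphi(\gamma)&=\chi^X(a)-\chi^X(b)=\chi^X(b')-\chi^X(a'),\\ \psi(\gamma)&=\chi^Y(b)-\chi^Y(a)=\chi^Y(a')-\chi^Y(b').\end{aligned}\tag{2}$$
By (a), both values lie in $\{0,1\}$. Summing the changes of $\chi^X$ and $\chi^Y$ around a circuit $T_u$ shows that $\varphi$ and $\psi$ satisfy flow conservation at every non-terminal $u$.

The trail $X$ starts with the first arc of $T_s$ and ends with the last arc of $T_t$. The trail $Y$ starts with the first arc of $T_{t'}$ and ends with the last arc of $T_{s'}$. The other four arcs of the terminal tracks meet $e^+$ or $f^-$, so they lie on neither trail. Therefore $\varphi$ is a unit flow from $s$ to $t$, and $\psi$ is a unit flow from $s'$ to $t'$. Choose an $st$-path $L$ in the support of $\varphi$ and an $s't'$-path $M$ in the support of $\psi$.

Suppose that (R) fails. Then $L$ enters a vertex $w$ by a red arc $\gamma$, and $M$ enters $w$ by an arc $\gamma'\ne\gamma$. The arc of $T_w$ leaving $\gamma$ lies on $X$. By (2), $\chi^X$ does not decrease along $T_w$ at the arcs of $G$ entering $w$, and $\gamma$ is the first of these. Thus the arc of $T_w$ entering $\gamma'$ lies on $X$. It also lies on $Y$ because $\psi(\gamma')=1$, a contradiction.

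Suppose that (B) fails. Then $M$ leaves a vertex $u$ by a blue arc $\gamma$, and $L$ leaves $u$ by an arc $\gamma'\ne\gamma$. The arc of $T_u$ leaving $\gamma$ lies on $Y$. By (2), $\chi^Y$ does not decrease along $T_u$ at the arcs of $G$ leaving $u$, and $\gamma$ is the first of these. Thus the arc of $T_u$ entering $\gamma'$ lies on $Y$. It also lies on $X$ because $\varphi(\gamma')=1$, again a contradiction.

Hence $L$ and $M$ are compatible. By Proposition 1, a solution exists if and only if the formula is satisfiable.

*Planarity and demand paths.* Draw $D_0$ in the plane with polynomially many crossings, each involving two distinct arcs, and make every crossing a vertex. At each such vertex add two pairs: for each of the two arcs, the entering piece precedes the leaving piece. Then subdivide every arc once. Whenever arcs are cut into pieces, a pair $(a,b)$ is transferred to the last piece of $a$ and the first piece of $b$. Call the resulting digraph $D$.

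At its first visit to a crossing, the vehicle must continue along the same arc of $D_0$. It must then do so at its second visit too. The pieces of each arc of $D_0$ are therefore traversed consecutively, and the solutions for $D$ correspond to those for $D_0$.

The digraph $D$ is simple, planar and Eulerian, with maximum indegree two. Each pair is now a path with two arcs, and we let $K$ consist of these paths. Because of the last subdivision, paths with different middle vertices are arc-disjoint. Paths with the same middle vertex have a common arc only in (b) and (c). The shared arcs are thus the last piece of $e$ and the first piece of $f$, and each lies on two paths. □

With unit volumes, these instances fit a vehicle of capacity two. Apart from (a), the second direction of the proof uses only (1), and the trail $C$ satisfies (1). Replacing (b) and (c) by (1) therefore gives a further result: with arc-disjoint demand paths, it is NP-complete to decide whether some vehicle sequence traverses three given arcs in a given order.

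## 4 The VSCP with one shared arc

### 4.1 Building and extending trails

Let $B\subseteq A$ and $s\in V$. Starting with no marked arc, repeatedly mark an arc of $B$ such that all its predecessors in $B$ are marked, and its tail is $s$ or the head of a marked arc. The final set of marked arcs does not depend on the choices made. We denote it by $B(s)$. If $B$ is the arc set of a consistent trail from $s$, then $B(s)=B$.

**Proposition 2** *Let $B$ be an $st$-set in which every arc has at most one predecessor in $B$. Suppose that every arc of $B\setminus B(s)$ has at most one successor in $B$. Then $B(s)$ is the arc set of a consistent trail from $s$ to $t$.*

*Proof* Let $F=B\setminus B(s)$, and let $U$ consist of $s$ and the heads of the arcs of $B(s)$. An arc of $F$ leaving a vertex of $U$ has a predecessor in $F$, and distinct arcs have distinct such predecessors. So $F$ has nonpositive excess on $U$. Outside $U$, its excess equals that of $B$, which is also nonpositive. Excesses sum to zero, so $F$ is balanced and $B(s)$ is an $st$-set.

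We may thus assume that $B=B(s)$. We use induction on $|B|$, the empty set being trivial. Fix a marking order.

Some arc of $B$ entering $t$ has no successor in $B$. If $t\ne s$, this is because more arcs enter $t$ than leave it. If $t=s$, the two numbers are equal, but the first marked arc leaves $t$ and has no predecessor in $B$. Among these entering arcs, let $a=(t',t)$ be the one marked last.

The marking order remains valid for $B\setminus\{a\}$. The only arc that could be affected is an arc $b$ leaving $t\ne s$, marked after $a$, and without a predecessor in $B$. But then at least two arcs entering $t$ have no successor in $B$, and one of them is marked before $a$.

By induction, $B\setminus\{a\}$ forms a consistent trail from $s$ to $t'$. Appending $a$ keeps it consistent. □

Reversing all arcs and paths gives the *mirror form* of Proposition 2. In it the marking runs backwards from $t$, and predecessors and successors exchange roles.

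**Proposition 3** *Suppose that $A(v_0)=A$. If some closed trail $C$ from $v_0$ respects $K$ and contains every fork and every join, then a vehicle sequence exists.*

*Proof* The set $F$ of arcs outside $C$ is balanced. We show that $C$ can be enlarged if $F\neq\emptyset$.

If some arc of $C$ has a successor in $F$, cut $C$ just after the last such arc, and let $b\in F$ be a successor of it. As $b$ is not a join, it has no other predecessor. Otherwise, let $b$ be the first arc of $F$ marked in the computation of $A(v_0)$. It has no predecessor, and its tail lies on $C$; cut $C$ at a visit to that tail. In both cases, every arc of $C$ with a successor in $F$ lies before the cut.

Grow a trail in $F$, starting with $b$. Suppose it has reached a vertex $v$ other than the tail of $b$. Then more unused arcs of $F$ leave $v$ than enter it. Since $F$ contains no fork, one of the leaving arcs has no unused predecessor in $F$, and we take it. The trail eventually returns to the tail of $b$. Inserting it at the cut gives a longer closed trail that respects $K$. □

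### 4.2 A flow algorithm

Call an arc $e$ a *neck* if $a\preceq e$ for every join $a$ and $e\preceq b$ for every fork $b$. If exactly one arc is shared, it is a neck. If none is, every arc is a neck.

**Theorem 2** *The VSCP can be solved in polynomial time on instances that have a neck. In particular, this holds when at most one arc is shared, by any number of demands.*

*Proof* Let $e=(e^-,e^+)$ be a neck, found by trying every arc. Set
$$I=\{a\ne e: a\preceq e\},\qquad O=\{a\ne e: e\preceq a\},\qquad R=A\setminus(I\cup O\cup\{e\}).$$
Every arc of $I$ has a unique successor, which lies in $I\cup\{e\}$. Every arc of $O$ has a unique predecessor, which lies in $O\cup\{e\}$. Hence the predecessors and successors of arcs of $R$ lie in $R$. Moreover, $R$ contains no fork and no join.

We claim that a vehicle sequence exists if and only if

(i) $A(v_0)=A$, and

(ii) there is a $v_0e^-$-set $X$, closed under taking predecessors, with $I\subseteq X\subseteq I\cup R$.

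Both conditions are necessary: take for $X$ the arcs traversed before $e$.

Conversely, assume (i) and (ii). The set $X$ contains no fork. Let $X'$ consist of the arcs of $X$ marked backwards from $e^-$. By induction along successors, $I\subseteq X'$, so $X\setminus X'$ contains no join. The mirror form of Proposition 2 gives a consistent trail $C_1$ from $v_0$ to $e^-$ with arc set $X'$. A predecessor of an arc $b\in X'$ lies in $X$ and has $b$ as its only successor, so it is marked as well. Thus $(C_1,e)$ respects $K$.

Now $B=A\setminus(X'\cup\{e\})$ is an $e^+v_0$-set without joins. By induction along predecessors, $O\subseteq B(e^+)$, so $B\setminus B(e^+)$ contains no fork. Proposition 2 gives a consistent trail $C_2$ from $e^+$ to $v_0$ with arc set $B(e^+)$. All predecessors of its arcs lie in $X'\cup\{e\}\cup B(e^+)$. The closed trail $(C_1,e,C_2)$ therefore respects $K$, and it contains $I\cup\{e\}\cup O$. Proposition 3 proves the claim.

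It remains to test (ii). The successor relation splits $R$ into chains, and $X\cap R$ must be a union of initial parts of these chains. Build a network on $V$ with one extra node for each chain $(a_1,\dots,a_k)$. This node receives an arc from the tail of $a_1$ and sends an arc to the head of each $a_i$. All capacities are one.

One unit of flow through the node selects a nonempty initial part of its chain, and it has the same excess on $V$ as that part. So (ii) holds if and only if there is an integral flow, conserved at the extra nodes, whose excess on $V$ is $\chi^{v_0}-\chi^{e^-}$ minus the excess of $I$. One maximum-flow computation decides this. □

## 5 The VSCP with few demands

### 5.1 Two demands

**Theorem 3** *The VSCP is NP-complete with two demands.*

*Proof* Take an instance $G$, $(s_1,t_1),\dots,(s_k,t_k)$ of the Eulerian arc-disjoint paths problem, which is NP-complete (Vygen 1995; Marx 2004). We may assume that $G$ is simple and that each of its components contains a terminal.

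Add vertices $w_0,\dots,w_k$ and $u_1,\dots,u_{k+1}$, with $w_0$ as the depot. Add the arcs $e_i=(w_i,u_{i+1})$ for $i=0,\dots,k$, and the arc $(u_{k+1},w_0)$. For $i=1,\dots,k$, add the arcs $(w_i,s_i)$ and $(t_i,u_i)$, and two new paths of length two from $u_i$ to $w_i$, called the $i$-th *branches*. The resulting digraph is Eulerian. Both demand paths run from $w_0$ to $u_{k+1}$ through $e_0,\dots,e_k$, and they use different branches for every $i$.

In a vehicle sequence, $e_0,\dots,e_k$ occur in this order, and the arcs of the $i$-th branches occur between $e_{i-1}$ and $e_i$. So do $(w_i,s_i)$, which immediately follows one of these arcs, and $(t_i,u_i)$, which immediately precedes one. After entering $G$ by $(w_i,s_i)$, the vehicle must therefore leave it by $(t_i,u_i)$. This gives arc-disjoint $s_it_i$-trails, and hence the required paths.

Conversely, suppose that the paths exist. Between $e_{i-1}$ and $e_i$, traverse one $i$-th branch, the arc $(w_i,s_i)$, the $s_it_i$-path, the arc $(t_i,u_i)$, and the other branch. Finish with $(u_{k+1},w_0)$. This closed trail respects both demand paths. The remaining arcs are balanced and carry no demand, so by connectivity they can be inserted as closed trails. □

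### 5.2 Few demands and few shared arcs

**Theorem 4** (Cavallaro et al. 2024, Theorem 1.2) *For every fixed $k$, the Eulerian arc-disjoint paths problem with $k$ pairs can be solved in polynomial time.* □

Theorem 4 does not apply directly, because a single demand may be reloaded an unbounded number of times. We first show that a bounded number of interruptions suffices if arcs carrying no demand may be left out. Call an arc *loaded* if it lies on a demand path. A *piece* of a trail is a subpath of a demand path whose arcs the trail traverses consecutively.

**Proposition 4** *Suppose that an instance with at most $\kappa$ demands and at most $\sigma$ shared arcs has a vehicle sequence. Then some closed trail from $v_0$ respects $K$ and contains all loaded arcs, partitioned into at most $2\kappa(\sigma+1)+\sigma$ pieces.*

*Proof* Deleting the shared arcs cuts the vehicle sequence into at most $\sigma+1$ trails. Let $W$ be one of them, from $s$ to $t$. The arcs of a demand path that lie on $W$, if any, form a subpath, which we call a *segment*. There are at most $\kappa$ segments, and they are arc-disjoint.

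Replace each segment by a single arc with the same ends. In the resulting multidigraph, the component of $s$ has an Eulerian trail from $s$ to $t$. Every other nontrivial component has an Eulerian closed trail. Restoring the segments gives an $st$-trail $W_0$ and closed trails $W_1,\dots,W_r$. For $i\ge1$, let $c_i$ be the arc of $W_i$ that comes first in $W$, and let $u_i$ be its tail. Number the closed trails in the order in which the $c_i$ occur in $W$.

The arc $c_i$ is unloaded or begins a segment. Hence $u_i$ belongs to the $i$-th component, and $W_i$ can be started at $c_i$ without breaking a segment. Since $u_i\ne s$, some arc immediately precedes $c_i$ in $W$. This arc lies on a trail $W_j$ with $j<i$. Its head $u_i$ is not in the $j$-th component, so $u_i$ is an internal vertex of a segment of $W_j$.

Discard those $W_i$, $i\ge1$, that contain no segment. Insert the others into $W_0$ in increasing order of $i$, each at a visit to $u_i$. Such a visit exists by the previous paragraph. There are at most $\kappa$ insertions, and each splits at most one piece. We obtain an $st$-trail that traverses every segment in order, in at most $2\kappa$ pieces altogether. Replacing each $W$ by such a trail, and keeping the shared arcs in place, proves the proposition. □

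**Theorem 5** *For fixed $\kappa$ and $\sigma$, the VSCP with at most $\kappa$ demands and at most $\sigma$ shared arcs can be solved in polynomial time.*

*Proof* Reject if $A(v_0)\ne A$. Otherwise, enumerate the lists of at most $2\kappa(\sigma+1)+\sigma$ subpaths of demand paths that partition the loaded arcs and place every arc after its predecessors. There are polynomially many.

For each list, look for arc-disjoint paths of unloaded arcs that link $v_0$ to the first subpath, each subpath to the next, and the last one to $v_0$. Links with equal ends need no path. Since $A$ is balanced, this is an instance of the Eulerian arc-disjoint paths problem with a bounded number of pairs, and Theorem 4 applies.

If a vehicle sequence exists, some list succeeds by Proposition 4. If some list succeeds, a vehicle sequence exists by Proposition 3. □

Theorems 1, 2, 3 and 5 establish Table 1.

## 6 The size of tractable representations

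Kerivin et al. (2012a) call a representation *tractable* if it allows feasibility to be checked in polynomial time. We now measure what must be added to the arc sets of the vehicle and of the demands.

Say that $b(m)$ *bits suffice* for a class of instances if some polynomial-time algorithm has the following property. An instance of the class with $m$ arcs has a vehicle sequence if and only if the algorithm accepts it together with some binary word of length at most $b(m)$. Writing down the whole sequence takes $O(m\log m)$ bits.

The *Exponential Time Hypothesis (ETH)* states that, for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$. By Impagliazzo et al. (2001), it implies the same statement with the number $N$ of occurrences of literals in place of $n$.

**Theorem 6** *Consider the instances with at most $\sigma$ shared arcs.*

*(i) If $\sigma\le1$, zero bits suffice.*

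*(ii) For every $\sigma$, $m\lceil\log_2(2\sigma+1)\rceil$ bits suffice.*

*(iii) Under the ETH, there is an $\varepsilon>0$ such that $\varepsilon m$ bits do not suffice for $\sigma=2$, even if no arc carries more than two demands.*

*Proof* Part (i) follows from Theorem 2.

For (ii), the word encodes a partition of $A$ into possibly empty blocks $B_1,\dots,B_{2\sigma+1}$. The algorithm checks that every shared arc is alone in its block, and that block numbers do not decrease along any demand path. Starting from $s_0=v_0$, it also checks that each $B_i$ is an $s_{i-1}s_i$-set for some vertex $s_i$, and that $B_i(s_{i-1})=B_i$.

Cutting a vehicle sequence before and after each shared arc gives such a partition. Conversely, Proposition 2 orders each block of an accepted partition into a consistent trail, and the concatenation of these trails is a vehicle sequence.

For (iii), use the reduction of Theorem 1 without creating vertices at crossings. It gives $m\le cN$ for an absolute constant $c$. If $\varepsilon m$ bits sufficed, trying all words would solve 3-SAT in time $2^{\varepsilon cN}N^{O(1)}$. This contradicts the ETH when $\varepsilon$ is small enough. □

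## 7 Concluding remarks

The arc sets of the vehicle and of the demands form a tractable representation as long as at most one arc is shared. With two shared arcs they do not, unless P = NP. Under the ETH, the missing information then has linear size, however it is encoded.

Two questions remain open. First, with arc-disjoint demand paths, prescribing the order of three arcs is NP-complete, and we do not know the complexity for two arcs. Second, the exponent in Theorem 5 grows with $\kappa$ and $\sigma$, and we do not know whether the problem is fixed-parameter tractable in $\kappa+\sigma$.

## Appendix

*Proof of Proposition 1* Add the clause $x\vee\neg x$ for every variable $x$, so that each variable occurs with both signs. This at most triples the number of occurrences, which we still denote by $N$.

*Forbidden pairs.* Build an acyclic digraph $H$, with source $w$ and sink $w'$, by placing in series one block for each variable and one for each clause. A variable block consists of two internally disjoint paths, one for each truth value. The path of a value has one arc for every occurrence that this value makes false. A clause block consists of parallel arcs, one for every occurrence in the clause.

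Number the arcs so that the $j$-th occurrence gives arc $2j-1$ in its clause block and arc $2j$ in its variable block. Call a $ww'$-path *good* if it contains at most one arc of each pair $\{2j-1,2j\}$. Such a path chooses a truth assignment and a true literal in each clause. Hence the formula is satisfiable if and only if a good path exists.

*The network.* The vertices of $G$ are the four terminals, the vertices of $H$, and
$$p_i,\ q_i\ \ (0\le i\le 2N),\qquad \alpha_i,\ \beta_i,\ g_i,\ h_i\ \ (1\le i\le 2N),\qquad z_j\ \ (1\le j\le N).$$
For $i=1,\dots,2N$, *switch* $i$ consists of the arcs of the four routes given for it in Table 2.

| state of switch $i$ | $L$-route | $M$-route |
|---|---|---|
| closed | $p_{i-1},\ \alpha_i,\ g_i,\ p_i$ | $q_i,\ h_i,\ \beta_i,\ q_{i-1}$ |
| open, if $i=2j-1$ | $p_{i-1},\ \beta_i,\ p_i$ | $q_i,\ z_j,\ \alpha_i,\ q_{i-1}$ |
| open, if $i=2j$ | $p_{i-1},\ z_j,\ \beta_i,\ p_i$ | $q_i,\ \alpha_i,\ q_{i-1}$ |

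**Table 2** The routes of switch $i$

All arcs of the $L$-routes are red, except $(g_i,p_i)$. All arcs of the $M$-routes are blue, except $(q_i,h_i)$. Note that $z_j$ has in-neighbours $p_{2j-1},q_{2j-1}$ and out-neighbours $\alpha_{2j-1},\beta_{2j}$.

For the $i$-th arc $(u,v)$ of $H$, add the uncoloured arcs $(u,g_i)$, $(g_i,h_i)$ and $(h_i,v)$. The arcs of $H$ themselves do not belong to $G$. Finally, add the uncoloured arcs
$$(s,p_0),\quad (p_{2N},w),\quad (w',t),\quad (s',q_{2N}),\quad (q_0,t').$$
By inspection, $G$ is a coloured network with $O(N)$ arcs.

*Part (i).* Given a good path, open the switches of its arcs and close all others. Let $M$ follow the $M$-routes from $q_{2N}$ down to $q_0$. Let $L$ follow the $L$-routes from $p_0$ to $p_{2N}$, and then follow the good path through the corresponding vertices $g_i,h_i$. Extend both to the terminals. The routes of an open switch avoid $g_i$ and $h_i$. No $z_j$ is used twice, since switches $2j-1$ and $2j$ are not both open. Hence $L$ and $M$ are vertex-disjoint paths.

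*Part (ii).* Let $L$ and $M$ be compatible. We use the following consequences of (R) and (B).

(R′) If $L$ uses a red arc whose tail is not on $M$, then its head is not on $M$.

(B′) If $M$ uses a blue arc whose head is not on $L$, then its tail is not on $L$.

**Claim** *For $i=0,\dots,2N$, switches $1,\dots,i$ can be given states with the following properties. The part of $L$ from $p_0$ to $p_i$ consists of their $L$-routes and has no vertex on $M$. The part of $M$ from $q_i$ to $q_0$ consists of their $M$-routes and has no vertex on $L$.*

*Proof* The case $i=0$ holds because $s$ is the only in-neighbour of $p_0$, and $t'$ is the only out-neighbour of $q_0$. Assume the claim for $i-1$, and let $j=\lceil i/2\rceil$. In particular, $p_{i-1}\notin M$ and $q_{i-1}\notin L$.

From $p_{i-1}$, the path $L$ follows an $L$-route of switch $i$ as far as $\alpha_i$ or $\beta_i$. The only other possibility is $p_{i-1},z_j,\alpha_{i-1}$ with $i$ even. This is excluded because $\alpha_{i-1}$ lies on one of the two routes already fixed for switch $i-1$. By (R′), the vertices just traversed by $L$ are not on $M$.

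The path $M$ enters $q_{i-1}$ from $\alpha_i$ or $\beta_i$. It must use the one that $L$ has not just reached, and by (B′) this vertex is not on $L$. There are two cases.

*Case 1: $L$ uses $\beta_i$ and $M$ uses $\alpha_i$.* Since $q_{i-1}\notin L$, the path $L$ continues to $p_i$, and $p_i\notin M$ by (R′). Since $p_{i-1}\notin M$, the path $M$ enters $\alpha_i$ from $q_i$ if $i$ is even, and from $z_j$ if $i$ is odd. In the latter case it enters $z_j$ from $q_i$, because $p_i\notin M$. By (B′), none of these vertices of $M$ is on $L$. The claim holds with switch $i$ open.

*Case 2: $L$ uses $\alpha_i$ and $M$ uses $\beta_i$.* Since $q_{i-1}\notin L$, the path $L$ continues to $g_i$, and $g_i\notin M$ by (R′).

The path $M$ cannot enter $\beta_i$ from $p_{i-1}$. If $i$ is even, it cannot enter $\beta_i$ from $z_j$ either. Indeed, the in-neighbours of $z_j$ are then $p_{i-1}$, which $M$ avoids, and $q_{i-1}$, which $M$ visits after $\beta_i$. So $M$ enters $\beta_i$ from $h_i$, and $h_i\notin L$ by (B′).

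Neither path can now use $(g_i,h_i)$. Thus $L$ goes from $g_i$ to $p_i$, and $M$ enters $h_i$ from $q_i$. These are the closed routes. Moreover $p_i\notin M$, because $g_i\notin M$ and $M$ goes from $\beta_i$ to $q_{i-1}$.

It remains to show that $q_i\notin L$. Suppose otherwise. The path $L$ avoids $h_i$ and enters $\alpha_i$ from $p_{i-1}$. Hence $i$ must be odd, and $L$ must visit $q_i,z_j,\beta_{i+1}$ consecutively.

Now $z_j\notin M$, since $p_i\notin M$ and $M$ goes from $q_i$ to $h_i$. By (R′), $\beta_{i+1}\notin M$. As $L$ enters $z_j$ from $q_i$, it goes from $p_i$ to $\alpha_{i+1}$, and (R′) gives $\alpha_{i+1}\notin M$. But $M$ must enter $q_i$ from $\alpha_{i+1}$ or $\beta_{i+1}$, a contradiction. The claim holds with switch $i$ closed. □

Apply the claim with $i=2N$. Switches $2j-1$ and $2j$ are not both open, since $z_j$ would then lie on a chosen $L$-route and on $M$.

After $p_{2N}$, the path $L$ goes to $w$ and avoids every vertex of the chosen routes. These include all $p_i$, all $\beta_i$, and $g_i$ for every closed switch $i$. From a vertex of $H$ other than $w'$, it must therefore go to some $g_i$ with switch $i$ open, then to $h_i$, and then to the head of the $i$-th arc of $H$. It thus describes a $ww'$-path of $H$ that uses only arcs of open switches. This path is good, so the formula is satisfiable. □
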